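# Critical Width of Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-layer linear convolutional network, weight decay induces a regularizer on the end-to-end predictor. Once the number of output channels reaches a critical width, this regularizer is convex and is given by a semidefinite program. Jagadeesan, Razenshteyn and Gunasekar conjectured that, for one-dimensional circular convolution with $s$ input channels, $s$ output channels suffice. We study the question through the spectral density matrix of the layer, which turns it into a factorization problem. We prove the conjecture, extend it to one-sided zero padding, and show that it fails for two-sided zero padding. For circular $h\times w$ filters and $s\ge3$, the critical width is exactly $s\min\{h,w\}$. For circular filters of side $k$ in dimension $d\ge2$, it is of order $sk^{d/2}$. The same construction determines the order of growth of the Pythagoras numbers of real forms, which Scheiderer had obtained under a conjecture of Iarrobino and Kanev.

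## 1 Introduction

Convolutional networks are usually trained with explicit or implicit control of the Euclidean norm of their weights. The effect on the learned function is described by the *induced regularizer*, the least squared weight norm with which the architecture realizes that function. For linear networks it has been studied by Gunasekar et al. (2018) and Dai et al. (2021), among others. Ergen and Pilanci (2021) gave convex formulations for sufficiently wide convolutional networks.

The dependence on width was examined by Jagadeesan et al. (2022), for one-dimensional circular convolution with filter length $k$ and $s$ input channels. For $s=1$ they proved that the regularizer equals its semidefinite relaxation at every width. For general $s$ they proved this for $sk$ or more output channels, and conjectured that $s$ are enough.

Layers used in practice, however, act on images or volumes and are mostly padded with zeros. Yi (2020) described such a multi-channel layer by a matrix-valued trigonometric polynomial, its *spectral density matrix*. Sampling this matrix gives the Fourier blocks of the circular layer (Sedghi et al., 2019), and the zero-padded layer differs from the circular one only at the border. Yi used this description to estimate singular values. We use it in the opposite direction, and ask how few output channels can reproduce a given spectrum.

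This is a question about sums of squares with bounded degrees. In one variable it is answered by the matrix Fejér–Riesz theorem. In several variables, the closest work concerns scalar real forms. Choi et al. (1995) bounded the number of squares from above, and Scheiderer (2017) obtained lower bounds by prescribing real zeros; see also Blekherman et al. (2022). Scheiderer's bounds have the right order for ternary forms, but in more variables they reach it only conditionally. We borrow his device of prescribing zeros and supply configurations for which the required independence can be proved.

**Our Contributions.** There are three groups of results.

- For circular layers on large enough inputs, the critical width equals a factorization number of spectral density matrices. With the Fejér–Riesz theorem, this proves the conjecture. The conclusion survives one-sided zero padding and fails for every two-sided zero padding.
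- In two dimensions, this number is $s\min\{h,w\}$ for $s\ge3$, and at least half of that for $s\le2$. In every dimension $d\ge2$ it is of order $sk^{d/2}$. To our knowledge, the resulting growth rate for real forms in four or more variables was not known unconditionally.
- The price of a smaller width is limited. For circular layers, $O(s/\epsilon)$ channels come within a factor $1+\epsilon$ of the optimal cost, for all filter sizes and dimensions. For zero-padded layers, $s$ channels beyond the circular critical width suffice up to a boundary error.

Notation and the classical results we use are collected in Section 6.

## 2 Convolutional Networks

### 2.1 Linear and Circular Convolutional Layers

An input is a map $X:\Omega\to\mathbb R^s$, where $\Omega=[0:n-1]^d$. Fix a box $\mathcal K\subset\mathbb Z^d$ that contains $0$ and has side lengths $k_1,\dots,k_d$. Put $k=\max_i k_i$, and assume $k\le n$.

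A filter $K$ with $r$ output channels consists of taps $T_\kappa\in\mathbb R^{r\times s}$, $\kappa\in\mathcal K$. It acts by

$$(\mathbf AX)(x)=\sum_{\kappa\in\mathcal K}T_\kappa X(x-\kappa),\qquad x\in\Omega .$$

We write $\mathbf A=\mathbf T$ if $X$ is extended by zero, and $\mathbf A=\mathbf C$ if it is extended periodically.

### 2.2 Induced Regularizer

A second layer $V:\Omega\to\mathbb R^r$ produces the output $\langle V,\mathbf AX\rangle=\langle W,X\rangle$, where $W=\mathbf A^{\mathsf T}V$ is the predictor. The induced regularizer is

$$\mathcal R_r(W)=\min\{\|K\|^2+\|V\|^2:\ \mathbf A^{\mathsf T}V=W\},$$

with value $+\infty$ if $W$ cannot be realized.

Arrange $K$ and $V$ as matrices with $r$ rows. Both the cost and the constraint are linear in the Gram matrix $[K\ V]^{\mathsf T}[K\ V]$, which has rank at most $r$. Dropping the rank condition gives the semidefinite relaxation, whose value is $\mathcal R_\infty=\inf_r\mathcal R_r$.

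The **critical width** $r^\star$ is the least $r$ such that $\mathcal R_r(W)=\mathcal R_\infty(W)$ for all $W$. We write $r^\star_{\mathbf T}$ or $r^\star_{\mathbf C}$ to indicate the padding. The following facts are standard.

**Lemma 1.** *We have $r^\star\le s|\mathcal K|$. The function $\mathcal R_\infty$ is a norm, and*

$$2|\mathcal K|^{-1/2}\|W\|\le\mathcal R_\infty(W)\le\mathcal R_s(W)\le2\sqrt s\,\|W\|.$$

*The function $\mathcal R_r$ is convex if and only if $r\ge r^\star$.*

### 2.3 Alternative Representation

The spectral density matrix of $K$ and its *power spectrum* are

$$F(\omega)=\sum_\kappa T_\kappa e^{\jmath\kappa\cdot\omega},\qquad P(\omega)=F(\omega)^{\mathsf H}F(\omega)=\sum_\delta P_\delta e^{\jmath\delta\cdot\omega}.$$

The matrix $P$ is $s\times s$ regardless of the width.

**Lemma 2.** *The power spectrum determines $\|K\|$ and $\mathbf C^{\mathsf T}\mathbf C$, through*

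$$\|K\|^2=\operatorname{tr}P_0,\qquad(\mathbf C^{\mathsf T}\mathbf CX)(x)=\sum_\delta P_\delta X(x-\delta).$$

*If $X$ is supported in $\Omega^\circ=[k-1:n-k]^d$, then $\mathbf T^{\mathsf T}\mathbf TX=\mathbf C^{\mathsf T}\mathbf CX$.*

The next lemma says when one filter can replace another.

**Lemma 3.** *Suppose that $\|\tilde K\|\le\|K\|$ and $\|\mathbf AX\|\le\|\tilde{\mathbf A}X\|$ for all $X$. Then every predictor realized with $K$ is realized with $\tilde K$ at no greater cost.*

## 3 Spectral Analysis of the Critical Width

The proofs of the results below are given in Section 7.

### 3.1 Spectral Representation

Define the **factorization number** $\rho=\rho(s;k_1,\dots,k_d)$ as the least $r$ with the following property: the power spectrum of every filter on $\mathcal K$ is also the power spectrum of a filter on $\mathcal K$ with $r$ output channels. Translating $\mathcal K$ does not change $\rho$. The example $P=I_s$ shows that $\rho\ge s$.

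**Theorem 1.** *For every input size, $r^\star_{\mathbf C}\le\rho$. If $n\ge n_0:=\lceil s^{1/d}\rceil(2k-1)$, then*

$$r^\star_{\mathbf C}=\rho\le r^\star_{\mathbf T}.$$

Thus the circular critical width does not depend on $n$ once $n\ge n_0$, and every lower bound on $\rho$ applies to both paddings.

### 3.2 One-Dimensional Convolution

**Theorem 2.** *Let $d=1$ and $\mathcal K=[-h_1:h_2]$.*

1. *For circular padding, $\mathcal R_r=\mathcal R_\infty$ for all $r\ge s$ and all $k\le n$.*
2. *The same holds for zero padding if $h_1=0$ or $h_2=0$.*
3. *If $h_1,h_2\ge1$, then $r^\star_{\mathbf T}\ge s+1$ for all sufficiently large $n$.*

Part 1 is the conjecture of Jagadeesan et al. (2022). By Theorem 1, the threshold in parts 1 and 2 is sharp for $n\ge n_0$. Part 3 shows that even their single-channel theorem depends on the padding.

### 3.3 Multi-Dimensional Convolution

For images, the critical width grows with the filter size.

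**Theorem 3.** *For $h\times w$ filters with $h\le w$,*

$$s\lceil h/2\rceil\le\rho(s;h,w)\le sh .$$

*If $s\ge3$, then $\rho(s;h,w)=sh$.*

**Theorem 4.** *For every $d\ge2$ there is $c_d>0$ such that, for all $s,k\ge1$,*

$$c_d\,s\,k^{d/2}\le\rho(s;k,\dots,k)\le s(2k-1)^{d/2}.$$

**Remark 1.** The elementary bound of Lemma 1 is proportional to the number of taps. For $d\ge2$, the true circular threshold is proportional to its square root. Dimension one is the only case in which the threshold stays bounded as $k$ grows.

### 3.4 Excess Cost Bounding

Near-optimality needs far fewer channels than exact optimality.

**Theorem 5.**

1. *For circular padding and $r\ge2s+2$,*
$$\mathcal R_r(W)\le\sqrt{\frac r{r-2s-1}}\;\mathcal R_\infty(W).$$
2. *For zero padding there is $c=c(s,k,d)$ such that, for every $\ell\ge1$,*
$$\mathcal R_{\rho+s}(W)\le\Big(1+\frac c\ell\Big)\mathcal R_\infty(W)+2\sqrt s\,\|W_{\partial}\|,$$
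*where $W_\partial$ is the restriction of $W$ to the pixels at distance less than $k+\ell$ from $\mathbb Z^d\setminus\Omega$.*

**Remark 2.** Suppose that $W$ is spread over the image, in the sense that $\max_x\|W(x)\|=O(n^{-d/2}\|W\|)$. Part 2 with $\ell=n^{1/3}$ then gives a relative excess cost of $O(n^{-1/3})$.

## 4 Examples

Table 1 evaluates the theorems for some common filter shapes, with circular padding and stride one.

**Table 1.** Critical widths for $n\ge n_0$.

| Input channels $s$ | Filter | Bound $s\lvert\mathcal K\rvert$ | Critical width | $n_0$ |
|---|---|---|---|---|
| 2 | $80$ | 160 | 2 | 318 |
| 3 | $3\times3$ | 27 | 9 | 10 |
| 3 | $7\times7$ | 147 | 21 | 26 |
| 64 | $3\times3$ | 576 | 192 | 40 |

For $s=1$ and a $3\times3$ filter, Theorem 3 leaves the values 2 and 3. The answer is 3. Consider the three real filters with spectral densities $\jmath\alpha,\jmath\beta,\jmath\gamma$, where

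$$\alpha=\sin\omega_1\cos\omega_2,\qquad\beta=\cos\omega_1\sin\omega_2,\qquad\gamma=\sin\omega_1-\sin\omega_2 .$$

They span the real filters on $[-1:1]^2$ whose densities vanish on $\{0,\pi\}^2$ and at $(\pi/2,\pi/2)$. Their six pairwise products are linearly independent: the reflections $\omega_i\mapsto\pi-\omega_i$ separate the three mixed products, and the three squares are visibly independent. Lemma 4 below then gives $\rho(1;3,3)\ge3$.

## 5 Conclusion

The spectral density matrix reduces the convexity of the induced regularizer to a factorization problem. This proves the conjectured threshold in one dimension, gives the exact circular threshold for images with at least three channels, and gives its order in every dimension.

We have not determined the exact threshold for general images with $s\le2$, for $d\ge3$, or for two-sided zero padding. Our statements concern minimum-norm weights and make no claim about the convergence of gradient descent.

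# Appendix

Section 6 fixes notation and states the results we quote. Section 7 contains the proofs. Section 8 treats strides and real forms.

## 6 Notations and Preliminaries

### 6.1 Notations and Definitions

We write $[a:b]=\{a,\dots,b\}$, $\jmath$ for the imaginary unit, and $e_a$ for a standard basis vector. The norm $\|\cdot\|$ is the Euclidean norm of an array, and $\|\cdot\|_2$ is the operator norm. Distances between pixels are taken in the maximum norm. A tilde marks the objects attached to a second filter $\tilde K$.

A *row* is the $1\times s$ spectral density of a real filter with one output channel. For a space $U$ of real polynomials, $U^2$ is the span of the products of two elements of $U$.

### 6.2 Classical Results

**(F1) Matrix Fejér–Riesz theorem and inner–outer factorization** (Rosenblum, 1968; see Dritschel and Rovnyak, 2010). Let $F(z)$ be an $r\times s$ matrix polynomial of degree less than $k$ and generic rank $q$. There is an outer $q\times s$ matrix polynomial $G$ of degree less than $k$ with $G^{\mathsf H}G=F^{\mathsf H}F$ on $|z|=1$. It is unique up to a constant unitary left factor, and $G(0)$ has rank $q$. Moreover, $F=\Theta G$, where $\Theta$ is analytic and contractive in the unit disc.

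If $F$ has real coefficients, then $G$ can be chosen real. Indeed, conjugating its coefficients gives another outer factor, so $\bar G=UG$ with $U$ unitary. Hence $G(0)^{\mathsf H}G(0)$ is real, and we may normalize $G(0)$ to be real. Then $G(0)=UG(0)$ forces $U=I$.

**(F2) Rank reduction** (Barvinok, 1995; Pataki, 1998). If $D$ linear equations have a real positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le D$.

**(F3) Sidon sets** (Erdős and Turán, 1941). For an absolute constant $c>0$, the set $[0:m]$ contains at least $c\sqrt m$ integers whose sums $a+b$, $a\le b$, are distinct.

**(F4) Inverse Wishart mean.** If $\Gamma$ is $r\times q$ with independent $N(0,1/r)$ entries and $r\ge q+2$, then $\mathbb E(\Gamma^{\mathsf T}\Gamma)^{-1}=\frac r{r-q-1}I_q$.

## 7 Proofs of Main Theorems

### 7.1 Proof of Lemmas

*Proof of Lemma 1.* The predictor is a linear function of $K^{\mathsf T}V$, so an orthogonal change of the output channels preserves both predictor and cost. Such a change leaves at most $s|\mathcal K|$ nonzero rows in $K$. This bounds $r^\star$.

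Rescaling both layers gives $\mathcal R_r(tW)=|t|\mathcal R_r(W)$ for $t\ne0$. Stacking two networks gives

$$\mathcal R_{r+r'}(W+W')\le\mathcal R_r(W)+\mathcal R_{r'}(W').\tag{1}$$

The lower bound on $\mathcal R_\infty$ follows from $\|\mathbf A\|_2\le\sum_\kappa\|T_\kappa\|_2\le|\mathcal K|^{1/2}\|K\|$. For the upper bound, use the single tap $T_0=tI_s$ with $V=W/t$, and optimize over $t$. Thus $\mathcal R_\infty$ is a norm.

If $\mathcal R_r$ is convex, it is subadditive by homogeneity. Splitting an optimal wide network into its single channels then gives $\mathcal R_r\le\mathcal R_\infty$. ∎

*Proof of Lemma 2.* We have $P_\delta=\sum_\kappa T_\kappa^{\mathsf T}T_{\kappa+\delta}$ and

$$(\mathbf C^{\mathsf T}\mathbf CX)(x)=\sum_{\kappa,\kappa'}T_\kappa^{\mathsf T}T_{\kappa'}X(x+\kappa-\kappa').$$

These give both formulas. A pixel of $\Omega^\circ$ stays in $\Omega$ when shifted by $\kappa'$ or by $\kappa'-\kappa$. So for $X$ supported in $\Omega^\circ$, no term is cut off or wrapped around. ∎

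*Proof of Lemma 3.* The map $\tilde{\mathbf A}X\mapsto\mathbf AX$ is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain, and call the extension $\Gamma$. Then $\mathbf A=\Gamma\tilde{\mathbf A}$, and $\tilde V=\Gamma^{\mathsf T}V$ realizes the same predictor with $\|\tilde V\|\le\|V\|$. ∎

The next lemma adapts the method of Scheiderer (2017) to filters.

**Lemma 4.** *Let $E\ne0$ be the space of rows $u$ with $u(\omega)\xi=0$ for all $(\omega,\xi)$ in a given subset of $\mathbb R^d\times\mathbb C^s$. Let $e=\dim E$, and let $E^{(2)}$ be the real span of $\{u^{\mathsf H}u:u\in E\}$.*

1. *We have $\rho\ge\dim E^{(2)}/e$.*
2. *If $\dim E^{(2)}=e(e+1)/2$, then $\rho\ge e$.*

*In addition, $\rho$ is nondecreasing in each $k_i$.*

*Proof.* If $F$ has its rows in $E$ and $\tilde P=P$, then $\|\tilde F(\omega)\xi\|=\|F(\omega)\xi\|$. So the rows of $\tilde F$ also lie in $E$.

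The power spectra of such $F$ form a convex cone that spans $E^{(2)}$, and hence has nonempty interior there. This cone is the image of $E^\rho$ under a polynomial map, which gives part 1.

In part 2, the power spectrum determines the $e\times e$ Gram matrix of $F$ in a basis of $E$. The identity Gram matrix requires $e$ rows.

Finally, increase $k_i$ by one and consider $(1-e^{\jmath\omega_i})F$. Every density with the same power spectrum vanishes at $\omega_i=0$, so it is divisible by $1-e^{\jmath\omega_i}$. The quotient is supported on the original box and has power spectrum $P$. ∎

### 7.2 Proof of Theorem 1

Take an optimal wide network, and replace its filter by one with $\rho$ channels and the same power spectrum. Lemmas 2 and 3 give $r^\star_{\mathbf C}\le\rho$.

Now let $n\ge n_0$, with either padding. Choose $s$ disjoint cubes of side $2k-1$ in $\Omega$, with centers $x_1,\dots,x_s$. Let $Y$ equal $e_a$ at $x_a$ and vanish elsewhere. By Lemma 2, every filter satisfies

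$$\|\mathbf AY\|=\|K\|,\qquad(\mathbf A^{\mathsf T}\mathbf AY)(x_a+\delta)=P_\delta e_a\quad\text{for }\delta\in[1-k:k-1]^d.\tag{2}$$

Given a filter $K$, put $W=\mathbf A^{\mathsf T}\mathbf AY$. For every realization $(\tilde K,\tilde V)$ of $W$,

$$\|\tilde K\|^2+\|\tilde V\|^2=\|\tilde{\mathbf A}Y-\tilde V\|^2+2\langle W,Y\rangle.\tag{3}$$

The pair $(K,\mathbf AY)$ has cost $2\langle W,Y\rangle$, which is therefore $\mathcal R_\infty(W)$. A realization with $r^\star$ channels attains this cost, so it has $\tilde V=\tilde{\mathbf A}Y$. Thus $\tilde{\mathbf A}^{\mathsf T}\tilde{\mathbf A}Y=W$, and (2) gives $\tilde P=P$. Hence $\rho\le r^\star$. ∎

### 7.3 Proof of Theorem 2

*Part 1.* Translate $\mathcal K$ to $[0:k-1]$ and put $z=e^{\jmath\omega}$. By (F1), $\rho\le s$. Now apply Theorem 1.

*Part 2.* By reflection, assume $h_1=0$. Let $\tilde K$ be the real filter with density $G$ from (F1), so that $\|\tilde K\|=\|K\|$. Truncating the power series identity $F=\Theta G$ gives

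$$\mathbf T=\mathbf T_\Theta\tilde{\mathbf T},$$

where $\mathbf T_\Theta$ is the lower triangular block Toeplitz matrix of $\Theta$. It is a compression of multiplication by $\Theta$, and hence a contraction. (This is the classical minimum-delay property of outer factors.) Lemma 3 finishes the proof.

*Part 3.* Here $k\ge3$. We modify the test input $Y$. In channel 1, place five impulses of height $1/\sqrt5$:

- one at $h_1-1$ and one at $n-h_2$;
- two in the interior, at distance $k-1$ from each other;
- one isolated impulse in the interior.

In each other channel, place an isolated interior impulse of height 1. For large $n$ these groups can be kept at distance more than $2k$ from one another.

The two border impulses lose the taps $T_{-h_1}$ and $T_{h_2}$, respectively. The responses to the interior pair overlap in exactly these two taps. Therefore every filter satisfies

$$\|\mathbf TY\|^2=\|K\|^2-\tfrac15\|(T_{-h_1}-T_{h_2})e_1\|^2 .$$

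Call a filter *balanced* if $T_{-h_1}e_1=T_{h_2}e_1$. Take a balanced $K$ and put $W=\mathbf T^{\mathsf T}\mathbf TY$. Identity (3) now has the extra term $\frac15\|(\tilde T_{-h_1}-\tilde T_{h_2})e_1\|^2$ on its right side. So every realization of cost $\mathcal R_\infty(W)$ is balanced and has $\tilde V=\tilde{\mathbf T}Y$. The isolated impulses then give $\tilde P=P$.

It remains to find a balanced filter whose power spectrum is not that of a balanced filter with $s$ channels. Power spectra lie in the space of sequences $(P_\delta)_{|\delta|<k}$ with $P_{-\delta}=P_\delta^{\mathsf T}$, of dimension

$$D=s^2k-\tfrac12s(s-1).$$

We check by polarization that balanced power spectra span this space. The first entry of a balanced row is any combination of $\phi=z^{-h_1}+z^{h_2}$ and the interior monomials $z^\kappa$, $-h_1<\kappa<h_2$. The other entries are free.

- Entries $(a,b)$ with $a,b\ge2$ are unrestricted.
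- In entry $(1,b)$ with $b\ge2$, the interior monomials give all $z^\delta$ with $|\delta|\le k-2$. The products $\bar\phi z^{h_2}$ and $\bar\phi z^{-h_1}$ give the remaining two.
- In entry $(1,1)$, the interior monomials give $\cos\delta\omega$ for $0\le\delta\le k-3$. The remaining two come from $\operatorname{Re}(\bar\phi z^{h_2-1})=\cos(k-2)\omega+\cos\omega$ and $|\phi|^2=2+2\cos(k-1)\omega$.

The convex cone of balanced power spectra thus has interior in $\mathbb R^D$. On the other hand, a balanced filter with $s$ channels can be rotated so that $T_0$ is upper triangular. Such filters form a linear space of dimension $D-s$, so their power spectra have measure zero. ∎

### 7.4 Proof of Theorem 3

**Upper bound.** We treat one variable as a matrix index, a standard device (see Dritschel, 2004). After translating the support, write

$$F(\omega)=G(\omega_2)\big(v(\omega_1)\otimes I_s\big),\qquad v(\omega_1)=(1,e^{\jmath\omega_1},\dots,e^{\jmath(h-1)\omega_1})^{\mathsf T}.$$

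The matrix $G$ has $sh$ columns. By (F1), it can be replaced by one with at most $sh$ rows without changing $G^{\mathsf H}G$. So $\rho\le sh$.

For the lower bounds, Lemma 4 allows us to take $w=h$, and we may assume $h\ge2$. Both bounds use the following lemma, which holds over $\mathbb R$ and over $\mathbb C$.

**Lemma 5.** *Let $I(Z)$ denote the polynomials of degree less than $q$ in each of $x,y$ that vanish on $Z$. Take distinct numbers $x_1,\dots,x_q$ and distinct numbers $y_1,\dots,y_q,y'_1,\dots,y'_q$. Let the list $y''$ be either $y$ or $y'$, and put*

$$Z=\{(x_i,y_j):j\ne i\},\qquad Z'=\{(x_i,y'_j):j<i\}\cup\{(x_i,y''_j):j>i\}.$$

*Then $I(Z)$ and $I(Z')$ have dimension $q$. Multiplication is injective on $I(Z)\otimes I(Z')$ and on $\operatorname{Sym}^2I(Z)$. Every nonzero element of $I(Z)$ has degree exactly $q-1$ in each variable.*

*Proof.* Let $L_i(x)$ be the Lagrange basis for the nodes $x_i$, and set

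$$A_i(y)=\prod_{j\ne i}(y-y_j),\qquad B_i(y)=\prod_{j<i}(y-y'_j)\prod_{j>i}(y-y''_j).$$

On the line $x=x_i$, an element of $I(Z)$ is a multiple of $A_i$. By interpolation, $\{L_iA_i\}$ is a basis of $I(Z)$. Likewise, $\{L_iB_i\}$ is a basis of $I(Z')$. The degree statement follows because $\{L_i\}$ and $\{A_i\}$ are both linearly independent families of polynomials of degree $q-1$.

Suppose that $\sum_{i,j}g_{ij}L_iL_jA_iB_j=0$. Evaluation at $x=x_i$ gives $g_{ii}=0$. Differentiation in $x$ at $x_i$ gives

$$A_i\sum_{j\ne i}c_{ij}g_{ij}B_j+B_i\sum_{j\ne i}c_{ij}g_{ji}A_j=0,\qquad c_{ij}=L_j'(x_i)\ne0.\tag{4}$$

Evaluate (4) at $y=y_l$ with $l<i$. There $B_i\ne0$, and $A_j=0$ unless $j=l$. Hence $g_{li}=0$ whenever $l<i$, so the first sum in (4) runs only over $j<i$.

Next evaluate (4) at $y=y'_l$ with $l<i$. There $A_i\ne0$, $B_l\ne0$, and $B_j=0$ for all $j>l$. So

$$\sum_{j\le l}c_{ij}g_{ij}B_j(y'_l)=0,$$

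and induction on $l$ gives $g_{il}=0$. Thus $g=0$.

For $\operatorname{Sym}^2I(Z)$, replace $B$ by $A$ and take $g$ symmetric. Then (4) gives $\sum_{j\ne i}c_{ij}g_{ij}A_j=0$, so again $g=0$. ∎

**Lower bound for all $s$.** We first record an observation valid in any dimension. The density of a real scalar filter on $\prod_i[-m_i:m_i]$ has a unique expansion

$$\sum_{S\subset[1:d]}g_S(\cos\omega_1,\dots,\cos\omega_d)\prod_{i\in S}\jmath\sin\omega_i.\tag{5}$$

Here $g_S$ is a real polynomial whose degree in variable $i$ is at most $m_i$, and at most $m_i-1$ if $i\in S$. Let $Z\subset(-1,1)^d$. Changing the signs of the $\omega_i$ shows that (5) vanishes whenever $\cos\omega\in Z$ if and only if every $g_S$ vanishes on $Z$.

Now let $q=\lceil h/2\rceil$, and use the support $[1-q:q-1]^2$, whose side is at most $h$. Choose sets $Z_1,\dots,Z_s\subset(-1,1)^2$ of the form $Z$ in Lemma 5, with common $x$-nodes and disjoint lists of $y$-nodes. Require entry $a$ of a row to vanish whenever $\cos\omega\in Z_a$.

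By the degree statement in Lemma 5, only $S=\emptyset$ survives in (5). So $E=\bigoplus_aI(Z_a)$ has dimension $sq$. Multiplication is injective on each $\operatorname{Sym}^2I(Z_a)$, and on each $I(Z_a)\otimes I(Z_b)$ with $a<b$, by the case $y''=y'$. Lemma 4(2) gives $\rho\ge sq$.

**Lower bound for $s\ge3$.** We construct a complex configuration of zeros, and then move it to the torus.

Use the support $[0:h-1]^2$, so that rows are polynomials in $(x,y)=(e^{\jmath\omega_1},e^{\jmath\omega_2})$. Put $m=h(h-1)/2$. For $p=(x,y)$, write $p^{-1}=(1/x,1/y)$.

A *configuration* is a list of $sm$ triples $(p,\xi,\eta)\in(\mathbb C^*)^2\times\mathbb C^s\times\mathbb C^s$. Let $\mathcal E$ be the space of rows with complex coefficients such that

$$u(p)\xi=0\quad\text{and}\quad u(p^{-1})\eta=0$$

for every triple. Call the configuration *good* if these $2sm$ conditions are independent, so that $\dim\mathcal E=sh$, and if

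$$u\otimes u'\longmapsto(xy)^{h-1}u(1/x,1/y)^{\mathsf T}u'(x,y)\tag{6}$$

is injective on $\mathcal E\otimes\mathcal E$. The good configurations form a Zariski open set.

To see that this set is nonempty, take $m$-tuples of points $Q_1,\dots,Q_s$, indexed modulo $s$. Attach $\xi=e_a$ and $\eta=e_{a-1}$ to each point of $Q_a$. With $q=h$ in the definition of $I(\cdot)$,

$$\mathcal E=\bigoplus_aI(Z_a),\qquad Z_a=Q_a\cup Q_{a+1}^{-1}.$$

Entry $(a,b)$ of (6) is the multiplication map on $I(Z_a^{-1})\otimes I(Z_b)$. For each $(a,b)$, we show that some choice of the $Q$'s makes both factors $h$-dimensional and this map injective.

- If $b=a\pm1$, the sets $Z_a^{-1}$ and $Z_b$ share one $m$-tuple. Since $s\ge3$, this tuple and the two unshared tuples can be chosen independently. Use Lemma 5 with nonzero nodes and $y''=y$, the shared tuple being $\{(x_i,y_j):j>i\}$.
- If $b\notin\{a-1,a,a+1\}$, all four tuples can be chosen independently, and the same example applies.
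- If $b=a$, take $Z_a=Z$, where the $x_i$ are the $h$-th roots of unity and $y_j=j+1$. Inversion permutes the $x_i$. After relabeling, $Z^{-1}$ is a set $Z'$ with $y''=y'$, so Lemma 5 applies.

Each requirement therefore defines a nonempty Zariski open subset of the irreducible space of all $(Q_1,\dots,Q_s)$. These finitely many subsets intersect, so a good configuration exists.

Finally, consider the configurations in which every $p$ lies on the unit torus and $\eta=\bar\xi$. They are Zariski dense, because the torus is Zariski dense in $(\mathbb C^*)^2$ and $\{(\xi,\bar\xi)\}$ is Zariski dense in $\mathbb C^{2s}$. Hence one of them is good.

For this configuration, $\mathcal E$ is invariant under conjugation of coefficients. It is thus the complexification of the space $E$ of real rows satisfying $u(p)\xi=0$, and $\dim E=sh$. For real rows on the torus, $u(1/x,1/y)^{\mathsf T}=u^{\mathsf H}$. The injectivity of (6) gives the hypothesis of Lemma 4(2), and so $\rho\ge sh$. ∎

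### 7.5 Proof of Theorem 4

**Upper bound.** Prescribing $P$ imposes $\frac12\big(s^2(2k-1)^d+s\big)$ linear equations on $K^{\mathsf T}K$. By (F2), there is a positive semidefinite solution of rank $r$ with $r^2+r\le s^2(2k-1)^d+s$. This implies $r\le s(2k-1)^{d/2}$.

**Lower bound.** We use the following construction.

**Lemma 6.** *For each $d\ge2$ there is $c'_d>0$ with the following property. For every $m\ge1$, there are degree bounds $m_1,\dots,m_d\le2m$ and a set $Z\subset(-1,1)^d$ such that the space $U$ of real polynomials obeying these bounds and vanishing on $Z$ is nonzero and satisfies*

$$\dim U^2\ge c'_d\,m^{d/2}\dim U .$$

*Proof.* For $d=2$, take $Z$ from Lemma 5 with $q=m+1$ and nodes in $(-1,1)$. The space $U_2=\operatorname{span}\{L_i(x)A_i(y)\}$ has $\dim U_2^2/\dim U_2=(m+2)/2$.

For $d=3$, add a variable $t$. We claim that there are polynomials $H_1(t),\dots,H_\nu(t)$ of degree $m$, with $c\sqrt m\le\nu\le m+1$, such that:

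- each $H_l$ has $m$ distinct roots in $(-1,1)$;
- the products $H_lH_{l'}$, $l\le l'$, are linearly independent.

Among $\nu$-tuples of real polynomials of degree at most $m$, the second condition is Zariski open. It holds for the monomials whose exponents form the Sidon set in (F3). The first condition defines a nonempty Euclidean open set. So both can be met.

Choose distinct $\eta_1,\dots,\eta_\nu\in(-1,1)$, different from all $y_j$, and let $M_l(y)$ be their Lagrange basis. Use the degree bounds $(m,\,m+\nu-1,\,m)$ in $(x,y,t)$, and the set

$$Z=\{(x_i,y_j,t):i\ne j,\ |t|<1\}\ \cup\ \{(x_i,\eta_l,t):H_l(t)=0\}.$$

Let $g\in U$. Vanishing on the first set makes $g(x_i,y,t)$ divisible by $A_i(y)$. The quotient has degree less than $\nu$ in $y$. Vanishing on the second set makes it a multiple of $H_l$ at $y=\eta_l$. Interpolating in $y$ and then in $x$ shows that $g$ is a combination of the polynomials

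$$L_i(x)A_i(y)M_l(y)H_l(t).$$

Conversely, all of these lie in $U$. Since the products $H_lH_{l'}$ are independent,

$$U=\bigoplus_lU_2\,M_lH_l,\qquad U^2=\bigoplus_{l\le l'}U_2^2\,M_lM_{l'}H_lH_{l'} .$$

Therefore $\dim U^2/\dim U=(m+2)(\nu+1)/4\ge c\,m^{3/2}/4$.

For larger $d$, combine constructions $(Z',U')$ and $(Z'',U'')$ in $d'$ and $d''$ separate variables, using

$$Z=\big(Z'\times(-1,1)^{d''}\big)\cup\big((-1,1)^{d'}\times Z''\big).$$

Then $U=U'\otimes U''$ and $U^2=(U')^2\otimes(U'')^2$, so the ratios multiply. Every $d\ge2$ is a sum of twos and threes. ∎

For $k\le4$, the bound $\rho\ge s$ suffices. Otherwise apply Lemma 6 with $m=\lfloor(k-1)/4\rfloor$, and use the support $\prod_i[-m_i:m_i]$, whose sides are at most $k$. Let $E$ consist of the rows that vanish whenever $\cos\omega\in Z$.

By (5), $\dim E\le2^ds\dim U$. The space $E$ contains $g(\cos\omega)\zeta^{\mathsf T}$ for all $g\in U$ and $\zeta\in\mathbb R^s$, so $\dim E^{(2)}\ge\frac12s(s+1)\dim U^2$. Lemma 4 now gives

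$$\rho\ge2^{-d-1}s\,\frac{\dim U^2}{\dim U}\ge c_d\,s\,k^{d/2}.\qquad∎$$

### 7.6 Proof of Theorem 5

*Part 1.* Let $(K,V)$ attain $\mathcal R_\infty(W)$ with $N$ channels. Put $\tilde K=\Gamma K$, where $\Gamma$ is $r\times N$ with independent $N(0,1/r)$ entries. Then $\mathbb E\|\tilde K\|^2=\|K\|^2$.

Under the unitary transform $\hat V(\omega)=n^{-d/2}\sum_xV(x)e^{\jmath x\cdot\omega}$, the constraint becomes $\hat W=F^{\mathsf H}\hat V$ at each grid frequency. Let $B=B(\omega)$ be a real matrix whose columns are an orthonormal basis for the span of the columns of $\operatorname{Re}F(\omega)$ and $\operatorname{Im}F(\omega)$. It has at most $2s$ columns, and we may choose $B(-\omega)=B(\omega)$.

Let $\tilde V$ be the real array with Fourier transform

$$\Gamma B\,(B^{\mathsf T}\Gamma^{\mathsf T}\Gamma B)^{-1}B^{\mathsf T}\hat V,$$

taken to be zero where $F(\omega)=0$. Since $F^{\mathsf H}=F^{\mathsf H}BB^{\mathsf T}$, the pair $(\tilde K,\tilde V)$ realizes $W$ almost surely. By (F4) applied to $\Gamma B$,

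$$\mathbb E\|\tilde V\|^2\le\frac r{r-2s-1}\|V\|^2.$$

Rescaling the two layers gives $\mathcal R_r(W)\le2\|\tilde K\|\|\tilde V\|$. Take expectations, apply the Cauchy–Schwarz inequality, and use $2\|K\|\|V\|\le\mathcal R_\infty(W)$.

*Part 2.* Below, $c$ denotes constants depending only on $s,k,d$. Since $\mathcal R_\infty$ is a norm, there is $Y$ with

$$2\langle W',Y\rangle\le\mathcal R_\infty(W')\quad\text{for all }W',$$

with equality at $W'=W$. For any filter $K'$, taking $W'=\mathbf T'^{\mathsf T}\mathbf T'Y$ gives $\|\mathbf T'Y\|\le\|K'\|$. In particular, $\|Y\|\le\sqrt s$. If $(K,V)$ attains $\mathcal R_\infty(W)$, then

$$0=\|K\|^2+\|V\|^2-2\langle V,\mathbf TY\rangle\ge\|V-\mathbf TY\|^2 .$$

So $V=\mathbf TY$ and $W=\mathbf T^{\mathsf T}\mathbf TY$.

Let $\Delta(x)$ be the distance from $x$ to $\mathbb Z^d\setminus\Omega$, and put $\chi=\min\{1,(\Delta-k)_+/\ell\}$. This cutoff is supported in $\Omega^\circ$ and is $1/\ell$-Lipschitz. Summing over the taps gives

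$$\|\mathbf T\|_2\le c\|K\|,\qquad\|\mathbf T\chi-\chi\mathbf T\|_2\le c\|K\|/\ell .$$

Take $\tilde K$ with $\rho$ channels and $\tilde P=P$. Set $\tilde V=\tilde{\mathbf T}\chi Y$ and $W_1=\tilde{\mathbf T}^{\mathsf T}\tilde V$. By Lemma 2, $\|\tilde K\|=\|K\|$, $W_1=\mathbf T^{\mathsf T}\mathbf T\chi Y$ and $\|\tilde V\|=\|\mathbf T\chi Y\|$. Hence

$$\|\tilde V\|\le\|V\|+c\|K\|/\ell,\qquad\|W_1-\chi W\|\le c\|K\|^2/\ell .$$

It follows that

$$\mathcal R_\rho(W_1)\le(1+c/\ell)\mathcal R_\infty(W),\qquad\|W-W_1\|\le\|W_\partial\|+c\,\mathcal R_\infty(W)/\ell .$$

By Lemma 1, $s$ further channels realize $W-W_1$ at cost at most $2\sqrt s\,\|W-W_1\|$. Inequality (1) finishes the proof. ∎

## 8 Extensions and Discussions

### 8.1 Larger Strides

Consider a circular layer whose stride $g$ divides $n$ and every $k_i$. Splitting the input into its $g^d$ residue classes gives a stride-one layer with $sg^d$ input channels and filter sides $k_i/g$. All norms are preserved.

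For large $n$, the critical width is therefore $sg$ in one dimension. In two dimensions with $g\ge2$, there are at least four effective input channels. Theorem 3 then gives the exact value $sg\min\{h,w\}$ for every $s\ge1$.

### 8.2 Sums of Squares of Real Forms

Let $p(N,2D)$ be the least $p$ such that every sum of squares of real forms of degree $D$ in $N$ variables is a sum of $p$ such squares. Scheiderer (2017) proved that $p(3,2D)\in\{D+1,D+2\}$. For $N\ge4$, he obtained the growth order $D^{(N-1)/2}$ assuming a conjecture of Iarrobino and Kanev. Lemma 6 gives this order without the assumption, although we do not recover his constants.

**Corollary 1.** *For every fixed $N\ge3$, we have $p(N,2D)=\Theta(D^{(N-1)/2})$ as $D\to\infty$.*

*Proof.* The upper bound is due to Choi et al. (1995), and also follows from (F2).

For the lower bound, put $d=N-1$ and take $U$ from Lemma 6 with $m=\lfloor D/(2d)\rfloor$. Its elements have total degree at most $D$. By homogenization, every sum of squares $f$ of elements of $U$ is a sum of $p=p(N,2D)$ polynomial squares, say $f=\sum_jg_j^2$.

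Each $g_j$ vanishes on $Z$. It also has degree at most $m_i$ in variable $i$, because leading coefficients of real squares cannot cancel. So $g_j\in U$. Such $f$ fill a cone with nonempty interior in $U^2$, and therefore $p\dim U\ge\dim U^2$. This gives $p\ge c'_d\,m^{d/2}$. ∎
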